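# Selling Data to a Competitor Whose Price May Go Unseen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradwohl and Tennenholtz showed that a Hotelling duopolist can sell part of its consumer data to its rival so that both firms gain and no consumer loses. Their seller always sees the rival's uniform price before personalizing its own. We ask what happens if it misses that price with probability $\varepsilon$. For every $\varepsilon>0$ and every continuous, positive consumer density, we show that no sale of a fixed set of records for a fixed payment is Pareto-improving, in any pure or mixed equilibrium. The benchmark is an explicit no-sharing equilibrium. It is essentially unique for log-concave distributions, and for any distribution at all but countably many $\varepsilon$. Consumer opt-in does not remove the harm, and some gift of data benefits both firms while hurting every consumer. For $\varepsilon<1$ and large consumer values we identify the firm-optimal mechanisms, whose profit is logarithmic rather than linear in the value. Finally, for $\varepsilon<1$, Pareto improvements return if records are sold after the price has been seen.

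## 1 Introduction

A firm that personalizes prices relies on two kinds of information: what each consumer wants, and what its rival charges. Work on data markets concentrates on the first and usually takes the second for granted. Yet a rival can issue an unadvertised discount, or change its price between two visits of a price crawler.

Gradwohl and Tennenholtz [10] study the sale of the first kind of information to a competitor. In their Hotelling model a data-holder knows every consumer's location, and a data-buyer knows none. The buyer acquires the records of some consumers and posts a uniform price for the rest. They show that a well-chosen sale helps both firms and hurts no consumer, and that opt-in regulation can lead the firms to such a sale. Throughout, the holder observes the uniform price before responding.

Does a harmless sale of data require the holder to be *certain* of seeing that price? We show that it does, for the mechanisms of [10], which sell a fixed set of records for a fixed payment. We let the holder miss the uniform price with probability $\varepsilon$, and allow mixed strategies. The original model is $\varepsilon=0$, and simultaneous pricing is $\varepsilon=1$.

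We first construct an equilibrium for every mechanism. The one for no sharing is our benchmark. It is essentially unique if the consumer distribution is log-concave or $\varepsilon=1$, and in general for all but countably many $\varepsilon$. Our main result is a dichotomy that holds for every $\varepsilon>0$: a sale of positive mass either harms a positive mass of the consumers it covers, or harms *every* consumer it does not cover. Hence no mechanism is Pareto-improving, with or without opt-in. The effect can matter at small $\varepsilon$. With uniformly distributed consumers and $\varepsilon=1/40$, the Pareto-improving mechanism of [10] lowers even total consumer welfare.

The reason is the following. At $\varepsilon=0$ the harmless sale covers consumers whom the buyer was sure to lose, and removing them leaves its uniform price unchanged. At $\varepsilon>0$ an unnoticed price cut can win these consumers. They are part of the reward for cutting the price, and this reward keeps prices down for everybody. Selling their records shrinks it.

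We obtain three further results. First, there is always a gift of data that strictly benefits both firms and strictly harms every consumer. Second, the firm-optimal mechanism of [10] earns only the full-sharing profit once $\varepsilon>0$. For $\varepsilon<1$ and large consumer values we find the mechanisms that replace it, and in these the holder discloses some of its own loyal customers. Third, for $\varepsilon<1$ a different kind of contract, which delivers records only after the uniform price has been seen, is Pareto-improving.

**Related literature.** The closest papers are [10] and its predecessor [9]. Both use the sequential timing of Thisse and Vives [15]. Both set simultaneous pricing aside, noting that pure equilibria may fail to exist [13]. Choe, Cong and Wang [7] show that giving data to a rival can be profitable because it raises the rival's uniform price, and that consumer surplus falls. Belleflamme, Lam and Vergote [4] find a motive for partial sharing in a homogeneous-good market with imperfect profiling and price dispersion. That consumers outside a database can suffer through the uniform price is known in other models [5, 14]. These papers exhibit harmful uses of data. Our main result says that, in the model where harmless sales were found, any failure of observation eliminates all of them.

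At $\varepsilon=1$ our pricing game is a first-price procurement auction in which one bidder's cost is commonly known. Such auctions go back to Vickrey [17] (see also [12]), and our equilibrium construction adapts the standard indifference and envelope arguments for them. Lebrun [11] studies comparative statics of first-price auctions, and Fischer et al. [8] study auctions in which a bid leaks with a given probability. Bagwell [1] and van Damme and Hurkens [16] ask whether a first mover's commitment survives imperfect observation. The equilibria in Section 5 use a device from Blume [6], in which a firm that never sells randomizes just aggressively enough to restrain its rival. Baye and Morgan [2] use similar heavy-tailed price distributions.

## 2 The Model

Firms $A$ and $B$ have zero costs and sit at $0$ and $1$ on a Hotelling line (see [3]). A consumer's location $\theta$ has distribution $F$, with a continuous and strictly positive density on $[0,1]$. She values one unit of the good at $v$ and pays $t$ per unit of distance, where $v>2t$. Firm $B$ knows every location, and $A$ knows only $F$.

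We label a consumer by $A$'s transportation advantage,
$$x=t(1-2\theta)\in[-t,t],$$
with distribution $G$ and density $g$. Let $w(x)=v-t\theta=v-(t-x)/2$, and note that $w(x)>t$. Buying from $A$ at price $p$ gives utility $w(x)-p$. Buying from $B$ at price $p_B$ gives $w(x)-b$, where $b=p_B+x$ is called $B$'s *offer*. Prices are nonnegative, so $p\ge0$ and $b\ge x$. A consumer's *effective price* is $w(x)$ minus her utility. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$.

A *mechanism* $(M,r)$ is a Borel set $M\subseteq[-t,t]$ of consumers whose locations $B$ shares, and a payment $r$ from $A$ to $B$. As in [10], the firms compete in personalized prices for each $x\in M$. Her effective price is $x^+$, firm $A$ earns $x^+$, and firm $B$ earns $x^-$. For the unshared consumers, events unfold as follows.

1. Knowing the mechanism, $A$ chooses a uniform price $p$, possibly at random.
2. A consumer $x$ arrives. Independently of $p$ and $x$, firm $B$ sees $p$ with probability $1-\varepsilon$. Otherwise $B$ is *blind*.
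3. Firm $B$ makes an offer $b$.
4. The consumer takes the lower of $p$ and $b$ if it is at most $w(x)$. Ties go to $B$, as in [10].

If $B$ sees $p\ge x$, it sells with the offer $\min\{p,w(x)\}$. If it sees $p<x$, it loses the consumer. An *equilibrium* therefore consists of a distribution of $p$ and measurable, possibly random, blind offers. Almost every price must be optimal for $A$, and the offers to every unshared consumer must be optimal for $B$. Writing $H(b)=\Pr[p\ge b]$, a blind offer $b\le w(x)$ earns $(b-x)H(b)$. The function $H$ is nonincreasing and left-continuous.

A mechanism with an equilibrium is *individually rational* (IR) if neither firm earns less than in the no-sharing benchmark. It is *Pareto-improving* if, in addition, no consumer's expected utility falls, and some firm's profit or total consumer welfare strictly rises. In our coordinates, the Pareto-improving mechanism of [10] for the no-sharing price $p$ is $M=[p/2,p]$, and the firm-optimal one is $M=[0,t]$. From now on $\varepsilon\in(0,1]$.

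## 3 Equilibrium Prices and No Data-Sharing

Fix a mechanism, and let $S(y)$ be the mass of unshared consumers with $x>y$. The function $S$ is continuous and nonincreasing. Define
$$\pi=\max_{p\ge0}pS(p),\qquad R(p,x)=p\big[(1-\varepsilon)S(p)+\varepsilon S(x)\big].$$
Thus $R(p,x)$ is $A$'s revenue from price $p$ if a blind $B$ loses exactly the consumers above $x$. For $p>0$, put
$$\varphi(p)=\frac{\pi/p-(1-\varepsilon)S(p)}{\varepsilon}.$$
Then $R(p,x)-\pi$ has the sign of $S(x)-\varphi(p)$. When $\pi>0$, let $\ell=\min\{p\ge0:R(p,-t)\ge\pi\}$. Since $R(p,x)\le p$, we have $\ell\ge\pi$.

**Lemma 1.** *In every equilibrium, $A$ earns $\pi$ from the unshared consumers. Suppose $\pi>0$, let $\bar p$ be the top of the support of $A$'s price, and let $U(x)=\max_b(b-x)H(b)$. For each $x\in[-t,\bar p)$, shared or not, let $b(x)$ be any maximizer. Then:*

1. *$\bar p$ maximizes $pS(p)$, so $\bar p<t$. Also $H(\ell)=1$.*
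2. *$b(\cdot)$ is nondecreasing, $R(b(x),x)=\pi$, and $R(p,x)\le\pi$ for $0\le p\le b(x)$.*
3. *For $x<\bar p$,*
$$U(x)=U(-t)\exp\Big(-\int_{-t}^x\frac{dy}{b(y)-y}\Big).$$

**Proof.** Let $D(p)$ be $A$'s demand at price $p$ when $B$ is blind, so that $p$ earns $p[(1-\varepsilon)S(p)+\varepsilon D(p)]$. Offers satisfy $b\ge x$. Hence $D\ge S$, and $A$ earns at least $\pi$.

Suppose $A$'s profit is positive, so that $\bar p\le v$. A blind $B$ can earn a positive amount from any $x<\bar p$, and so its offers to such consumers have $H(b)>0$. If $\bar p$ is an atom, then it is an optimal price and $D(\bar p)\le S(\bar p)$. If not, these offers lie strictly below $\bar p$, and $\limsup D(p_n)\le S(\bar p)$ along optimal prices $p_n\uparrow\bar p$. Either way $A$ earns at most $\bar pS(\bar p)\le\pi$. Prices $p<\ell$ earn at most $R(p,-t)<\pi$ and are not used. This proves the first claim and item 1. As $\bar p<t<w(x)$, the constraint $b\le w(x)$ can now be ignored.

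For $x<\bar p$, maximizers exist by upper semicontinuity, and they satisfy $b>x$ and $0\le b\le\bar p$. Let $b,b'$ be maximizers for $x<x'<\bar p$. Adding the two optimality inequalities gives $H(b)\ge H(b')$. If $b>b'$, then $H(b)=H(b')>0$ and $b$ is strictly better for $x'$, a contradiction. So $b\le b'$. Offers to consumers $x'\ge\bar p$ are at least $\bar p\ge b$ as well.

Fix $x<\bar p$ and $b=b(x)$. For every $b'>b$ we have $H(b')<H(b)$, since otherwise $b'$ would be better. So there are optimal prices $p_n\ge b$ converging to $b$. By monotonicity $D(p_n)\le S(x)$. Hence $R(b,x)\ge\pi$, and in particular $b>0$. For $0\le p<b$, monotonicity gives $D(p)\ge S(x)$, and so $R(p,x)\le\pi$. Item 2 follows by continuity.

Finally, $U$ is convex, Lipschitz, and positive on $[-t,\bar p)$. It has the subgradient $-H(b(x))=-U(x)/(b(x)-x)$ at $x$. Integrating $(\ln U)'$ gives item 3. ∎

If $\pi=0$, then $p=0$ with offers $x^+$ is an equilibrium. If $\pi>0$, the lemma suggests a construction. Let $c$ be the smallest maximizer of $pS(p)$, and set
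$$\beta(x)=\min\{p\ge0:R(p,x)\ge\pi\}\ \text{ for }x\le c,\qquad \beta(x)=x\ \text{ for }x>c.$$
For $x\le c$ we have $R(c,x)\ge\pi$. For $p\le x$ with $p<c$ we have $R(p,x)\le pS(p)<\pi$. Hence $x<\beta(x)\le c$ for $x<c$, and $\beta(c)=c$. Since $R$ is continuous, and nonincreasing in $x$, the function $\beta$ is nondecreasing and left-continuous, and $R(\beta(x),x)=\pi$ for $x\le c$. For $x<c$ define
$$V(x)=(\ell+t)\exp\Big(-\int_{-t}^x\frac{dy}{\beta(y)-y}\Big),\qquad h(x)=\frac{V(x)}{\beta(x)-x}.$$

**Proposition 1.** *Suppose $\pi>0$. There is a random variable $Z$ on $[-t,c]$ with $\Pr[Z\ge z]=h(z)$ for $z<c$. The price $\beta(Z)$ and the blind offers $\beta(x)$ form an equilibrium, in which $U(x)=V(x)$ and $H(\beta(x))=h(x)$ for $x<c$.*

**Proof.** Fix $z<c$. On $[-t,c)$ the function $y\mapsto(\beta(z)-y)/V(y)$ is locally Lipschitz, with derivative
$$\frac{\beta(z)-\beta(y)}{(\beta(y)-y)V(y)}$$
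almost everywhere. It is therefore maximized at $y=z$, which gives
$$(\beta(z)-x)h(z)\le V(x)=(\beta(x)-x)h(x)\qquad(x,z<c).\tag{1}$$
Taking $z>x$ shows that $h$ is nonincreasing. It is also left-continuous with $h(-t)=1$, so $Z$ exists. With $h(c)=h(c-)$, inequality (1) extends to $z=c$, and
$$H(b)=\sup\{h(z):z\le c,\ \beta(z)\ge b\},\tag{2}$$
where the empty supremum is $0$.

By (1) and (2), no offer to $x<c$ earns more than $V(x)$, and $\beta(x)$ earns that amount. No offer to $x\ge c$ earns a positive amount. So $B$'s offers are optimal.

A price $p\ge c$ earns $pS(p)\le\pi$. A price $p<c$ earns $R(p,y)$, where $y=\inf\{x:\beta(x)>p\}$. This is at most $\pi$, because $R(p,x)<\pi$ whenever $x\le c$ and $\beta(x)>p$. Finally, every $x>z$ with $S(x)<S(z)$ has $\beta(x)>\beta(z)$. The price $\beta(z)$ thus earns at least $R(\beta(z),z)=\pi$, and is optimal. ∎

A subscript $0$ will refer to no sharing and to the equilibrium of Proposition 1. We call this equilibrium $E_0$ and use it as the benchmark. We write $p^*\in(0,t)$ for the smallest maximizer of $pS_0(p)$, which is the lowest no-sharing price in [10].

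**Proposition 2.** *Suppose that $F$ is log-concave, or that $\varepsilon=1$, or that $\varepsilon$ lies outside a countable set determined by $F$ and $t$. Then $E_0$ is the only no-sharing equilibrium, up to offers that are never accepted and offers to countably many consumers.*

**Proof.** We use the following condition.

> (∗) $\beta_0$ is continuous at $-t$, and at each jump point $z$ we have $R_0(p,z)<\pi_0$ for all $p\in(\beta_0(z),\beta_0(z+))$.

If $F$ is log-concave, then $g/S_0$ is nondecreasing, and it equals $1/p^*$ at $p^*$. Thus $p^2g(p)\le pS_0(p)\le\pi_0$ on $(0,p^*]$, and there
$$\varepsilon\varphi_0'(p)=-\pi_0/p^2+(1-\varepsilon)g(p)<0.$$
The same inequality holds for any $F$ when $\varepsilon=1$. In both cases $\beta_0=\varphi_0^{-1}\circ S_0$ is continuous on $[-t,p^*]$, so (∗) holds.

For general $F$ and rational $s\in(0,p^*)$, let
$$m_s(\varepsilon)=\min_{0<p\le s}\big[\pi_0/p-(1-\varepsilon)S_0(p)\big].$$
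At a jump point $z$ we have $\varphi_0\ge S_0(z)$ on $(0,\beta_0(z+))$, with equality at $\beta_0(z)$. So if (∗) fails, then for some $s$ either $m_s(\varepsilon)=\varepsilon$ or the minimum has two minimizers. The former holds for at most one $\varepsilon$, since $m_s(\varepsilon)-\varepsilon$ is strictly decreasing. The latter produces a kink of the concave function $m_s$, since $S_0$ is injective. Hence (∗) fails for only countably many $\varepsilon$.

Now assume (∗), and take any no-sharing equilibrium. For $x<z<p^*$ we have $R_0(\beta_0(z),x)>\pi_0$, so Lemma 1 gives $\beta_0(x)\le b(x)<\beta_0(z)$. Thus $b=\beta_0$ at all continuity points below $p^*$, including $-t$. Lemma 1 then gives $U=U_0$ on $[-t,p^*)$.

It remains to see that this determines $H$. We have $H=1$ up to $\ell_0$. We have $H=0$ above $p^*$, because $U(x)\le p^*-x$ for $x<p^*$. Moreover $H(\beta_0(z))=h_0(z)$ at continuity points below $p^*$, and hence at all $z\le p^*$ by left-continuity. Every remaining price lies in $(\beta_0(z),q]$ for a jump point $z$, where $q=\beta_0(z+)$. A price $p$ in the interior of this interval earns at most $R_0(p,z)<\pi_0$, so $H$ equals $H(q)$ throughout it. Finally,
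$$h_0(z+)\le H(q)\le U_0(z)/(q-z)=h_0(z+).\qquad∎$$

When $\pi>0$, an unshared consumer whose blind offer is $b$ has expected effective price
$$P(x)=(1-\varepsilon)\int_0^\infty H(p)\,dp+\varepsilon\int_0^{b}H(p)\,dp.\tag{3}$$
If the offer is random, we average over $b$. Under $E_0$, the function $P_0$ is nondecreasing and at least $\ell_0$. For $z<p^*$ we have $R_0(p^*,z)>\pi_0$, and so $\beta_0(z)<p^*$. In particular $\ell_0<p^*$. Optimality of the offer $\ell_0$ to consumer $-t$ gives
$$H_0(p)\le\frac{\ell_0+t}{p+t}\qquad(p\ge0).\tag{4}$$
Writing $e_0$ for $A$'s expected price under $E_0$, we conclude that $P_0(x)\le e_0<p^*$ for every $x$.

**Example 1.** Let consumers be uniform and $t=1$. Then $S_0(x)=(1-x)/2$, $p^*=1/2$ and $\pi_0=1/8$. The blind offer $p$ goes to the consumer $x$ with $p-x=(1-2p)^2/(4\varepsilon p)$. Put $u=1-2p$, and let $u_0\in(0,1)$ solve $u_0^2=\varepsilon(1-u_0)(3-u_0)$. Then $\ell_0=(1-u_0)/2$, and $B$'s first-order condition $-H_0'/H_0=1/(p-x)$ gives
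$$H_0(p)=\exp\Big(-\varepsilon\int_u^{u_0}\frac{1-s}{s^2}\,ds\Big),\qquad 0<u\le u_0.\tag{5}$$

## 4 The Indirect Effect and Pareto-Improving Data-Sharing

A consumer with $x>p^*$ is hurt directly if her record is shared, since she then pays $x$. A harmless mechanism must therefore share only consumers with $x\le p^*$. At $\varepsilon=0$ such a mechanism leaves $p^*$ optimal, and so need not have any indirect effect through the uniform price. The next lemma shows that at $\varepsilon>0$ it always has one.

The proof first shows that blind offers rise, and deduces that $B$'s blind profit from each consumer rises. It then recovers the distribution of $A$'s price from these profits. The last step needs care, because the support of that distribution may have gaps.

**Lemma 2.** *Suppose $M$ has mass $\delta\ge0$ and $M\cap(p^*,t]$ has mass zero. Then $\pi=\pi_0$, and in every equilibrium:*

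1. *$U(x)\ge\big(1+\frac{\varepsilon\delta\pi_0}{2t}\big)U_0(x)$ for all $x<p^*$.*
2. *$H\ge H_0$ everywhere.*
3. *$P(x)\ge P_0(x)+\frac{(\varepsilon\delta\pi_0)^2}{4t}$ for every unshared $x$.*

**Proof.** The difference $S_0-S$ is nonnegative and nonincreasing. It equals $\delta$ at $-t$ and vanishes from $p^*$ on. Hence $\pi=\pi_0$, $R\le R_0$, and $\ell\le p^*\le\bar p$.

We have $R_0(\ell,-t)\ge\pi_0+\varepsilon\delta\ell$, and so $\ell\ge\ell_0$. Since $R_0(p,-t)/p$ is nonincreasing and $\pi_0\le\ell_0$, we also have $R_0(\ell,-t)\le\pi_0\ell/\ell_0\le\pi_0+\ell-\ell_0$. Together these give
$$\ell-\ell_0\ge\varepsilon\delta\pi_0.\tag{6}$$

*Item 1.* For $x<p^*$, Lemma 1 gives $R_0(b(x),x)\ge R(b(x),x)=\pi_0$, and so $b(x)\ge\beta_0(x)$. Also $U(-t)\ge\ell+t$. By item 3 of Lemma 1, $U(x)/U_0(x)\ge(\ell+t)/(\ell_0+t)$. Now apply (6) and $\ell_0<t$.

*Item 2.* Fix $z<p^*$ and let $q=\beta_0(z)<p^*$. We claim that $H(q)\ge H_0(q)$. By the definition of $\beta_0$, we have $\varphi_0(p)>\varphi_0(q)$ for $0<p<q$. The difference $\varphi-\varphi_0=\frac{1-\varepsilon}{\varepsilon}(S_0-S)$ is nonincreasing, and so
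$$\varphi(p)>\varphi(q)\qquad\text{for }0<p<q.\tag{7}$$
If $\varphi(q)\ge S(-t)$, then (7) gives $\ell\ge q$, and $H(q)=1$.

Otherwise, note that $qS(q)<\pi_0$, which means $S(q)<\varphi(q)$. There is thus a smallest $y$ with $S(y)=\varphi(q)$, and $-t<y<q$. For $x<y$ we have $R(q,x)>\pi_0$. By Lemma 1, $b(x)<q$ and $\varphi(b(x))=S(x)$. As $x\uparrow y$, the offers $b(x)$ increase to a limit in $(0,q]$ at which $\varphi$ equals $\varphi(q)$. By (7), this limit is $q$. Continuity of $U$ and left-continuity of $H$ now give
$$(q-y)H(q)=U(y)\ge U_0(y)\ge(q-y)H_0(q),$$
which proves the claim.

Thus $H(\beta_0(z))\ge h_0(z)$ for $z<p^*$, and by left-continuity also for $z=p^*$. Since $H$ is nonincreasing, (2) yields $H\ge H_0$.

*Item 3.* Every blind offer $b$ to an unshared $x$ satisfies $b\ge\max\{\beta_0(x),\ell\}$. For $x<p^*$ this follows from $R(b,x)=\pi_0$, and for $x\ge p^*$ from $b\ge x$. By (3), item 2, the equality $H(\ell)=1$, and (4),
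$$P(x)-P_0(x)\ge\int_{\ell_0}^{\ell}(1-H_0(p))\,dp\ge\int_{\ell_0}^{\ell}\frac{p-\ell_0}{2t}\,dp=\frac{(\ell-\ell_0)^2}{4t}.$$
Now apply (6). ∎

Our main result follows.

**Proposition 3.** *Fix $\varepsilon\in(0,1]$, a mechanism that shares a mass $\delta>0$, and any equilibrium under it. Relative to $E_0$, one of the following holds.*

1. *$M\cap(p^*,t]$ has positive mass, and every consumer in it is strictly worse off.*
2. *The unshared consumers have positive mass, and each loses at least $(\varepsilon\delta\pi_0)^2/(4t)$ in expectation.*

*Moreover, no mechanism of any mass is Pareto-improving relative to $E_0$, in any equilibrium.*

**Proof.** A shared consumer $x>p^*$ pays $x>P_0(x)$. If such consumers have mass zero, Lemma 2 gives the second case.

It remains to rule out $\delta=0$. By Lemma 2, no unshared consumer gains, so total consumer welfare does not rise. If $H\ne H_0$, then $H\ge H_0$ and left-continuity imply that $A$'s expected price rises. This harms the unshared consumers in $(\bar p,t]$. If $H=H_0$, both firms' profits before the payment are unchanged, so neither can gain unless the other loses. ∎

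When $p^*$ is the only maximizer of $pS_0(p)$, the loss in the second case is at most $p^*-\ell_0$, which vanishes as $\varepsilon\to0$. Even so, a small $\varepsilon$ can erase the consumers' entire gain from the sale.

**Example 2.** Continue Example 1 with $\varepsilon=1/40$, and take the Pareto-improving mechanism of [10], namely $M=[1/4,1/2]$. We show that it lowers total consumer welfare in every equilibrium.

Here $u_0=3/13$. Let $k=\varepsilon(1-u_0)/u_0=1/12$. By (5), $-\ln H_0\ge k(u_0/u-1)$. Using $1-e^{-y}\ge y/(1+y)$,
$$a:=\frac12-e_0\ \ge\ \frac{u_0}{2}\int_0^1\frac{k(1-s)}{k+(1-k)s}\,ds=\frac{3}{26}\cdot\frac{12}{121}\Big(\ln12-\frac{11}{12}\Big)>0.0179.$$

Under $M$, the function $\varphi$ is strictly decreasing on $(0,1/2]$, and $\ell=8/17$ and $\bar p=1/2$. By Lemma 1, each $p\in[8/17,1/2]$ is the optimal offer to $x=\frac14-\frac{1-2p}{4\varepsilon p}$. This consumer satisfies $p-x\ge1/4$. Comparing $p$ with the offer $\ell$ gives $(p-x)H(p)\ge\ell-x$, and hence $1-H(p)\le4(p-\ell)$. So $A$'s expected price is at least $\frac12-2(\frac12-\ell)^2=\frac12-\frac1{578}$.

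The unshared consumers have mass $7/8$. The second term of (3) does not fall, so each pays at least $\frac{39}{40}(a-\frac1{578})$ more. The shared consumers have mass $1/8$. They now pay $3/8$ on average, and previously paid at most $\frac12-a$. The total effective price therefore rises by at least
$$\frac78\cdot\frac{39}{40}\Big(a-\frac1{578}\Big)-\frac18\Big(\frac18-a\Big)>0.$$

The indirect effect also gives $B$ a reason to part with data for nothing. The records it gives away below are among those that [10] sells harmlessly at the price $p^*$.

**Proposition 4.** *Fix $\varepsilon\in(0,1]$. For all sufficiently small $\eta>0$, every equilibrium under $([p^*-\eta,p^*],0)$ makes both firms strictly better off and every consumer strictly worse off than $E_0$.*

**Proof.** Take $\eta<\min\{p^*-e_0,\ \varepsilon^2\pi_0\,\mathbb E[x^-]/(2t)\}$, and let $\delta>0$ be the shared mass. Shared consumers pay $x>e_0\ge P_0(x)$, and unshared consumers lose by Lemma 2. Firm $A$ earns $\pi_0+\int_Mx\,dG>\pi_0$.

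Under $E_0$, firm $B$ earns at most $\eta$ from each consumer in $M$, so it gives up at most $\eta\delta$. From an unshared consumer it earns $(1-\varepsilon)\mathbb E(p-x)^++\varepsilon U(x)$, and neither term falls because $H\ge H_0$. For $x<0$ the offer $0$ shows that $U_0(x)\ge x^-$. By item 1 of Lemma 2, $B$ thus gains at least $\varepsilon^2\delta\pi_0\,\mathbb E[x^-]/(2t)>\eta\delta$. ∎

## 5 Firm-Optimal Data-Sharing

At $\varepsilon=0$ and large $v$, the firm-optimal mechanism of [10] shares all consumers closer to $A$. The uniform price then wins nobody, so it can be high enough for $B$ to extract the full surplus of the others. Joint profit grows linearly in $v$.

At $\varepsilon>0$ this breaks down, because $A$ would undercut any positive blind offers. A high uniform price survives only if $B$ prefers not to gamble on it when blind. For that, $B$ must have something to lose on each unshared consumer, and so it must also share the consumers who favor it only slightly.

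Let $K=\mathbb E|x|$ be the joint profit under full sharing. For $d\in(0,t]$ define
$$\Gamma(d)=\int_{-t}^{-d}d\,\ln\Big(1+\frac{w(x)}{d}\Big)\,g(x)\,dx,$$
and set $\Gamma(0)=0$. This function is continuous, vanishes at both ends, and is positive in between. Let $\Gamma^*$ be its maximum, and let $\rho=\max_{d\in[0,t]}d\cdot G(-d)>0$.

**Proposition 5.** *Fix $\varepsilon\in(0,1]$.*

1. *Under $M=[0,t]$, every equilibrium has uniform price $0$ and joint profit $K$.*
2. *The supremum of joint profit over all mechanisms and equilibria lies between $K+(1-\varepsilon)\Gamma^*$ and $K+\max\{t,(1-\varepsilon)\Gamma^*\}$. Moreover, $|\Gamma^*-\rho\ln(v/t)|\le t$.*
3. *Suppose $(1-\varepsilon)\Gamma^*\ge t$, as holds for all large $v$ when $\varepsilon<1$. Then the maximal joint profit is $K+(1-\varepsilon)\Gamma^*$. A mechanism attains it in some equilibrium if and only if, up to a null set, $M=[-d,t]$ for a maximizer $d$ of $\Gamma$. This outcome is IR with $r=0$.*

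**Proof.** If $\pi>0$, then by Lemma 1 the firms earn at most $|x|+\bar p$ from consumer $x$. Joint profit is then strictly less than $K+t$.

Suppose $\pi=0$, so that almost all $x>0$ are shared. If almost everyone is shared, joint profit is $K$. Otherwise let $-d\le0$ be the essential supremum of the unshared set. By Lemma 1, $A$ earns nothing from this set, so no price in $(0,t]$ has positive demand. For almost every unshared $x$, the blind offer is therefore at most $0$, and $B$'s optimal blind payoff is $|x|$. For these $x$,
$$(b+|x|)H(b)\le|x|\qquad\text{for }0<b\le w(x).$$
Letting $x\to-d$ gives $H(b)\le d/(b+d)$ for $0<b<w(-d)$. With $d=0$ this proves item 1.

With $d>0$, when $B$ sees the price it earns from $x\le-d$ the amount
$$|x|+\int_0^{w(x)}H(b)\,db\ \le\ |x|+d\ln\Big(1+\frac{w(x)}d\Big).$$
Hence joint profit is at most $K+(1-\varepsilon)\Gamma(d)$. For $\varepsilon<1$, equality requires that almost all of $[-t,-d]$ be unshared.

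Conversely, take $M=[-d,t]$ with $d\in(0,t)$. Let $H(b)=d/(b+d)$ on $[0,v]$, with the remaining mass at $v$, and let all blind offers be $0$. No uniform price makes a sale, so $A$ is indifferent among them. A blind offer $b>0$ earns at most $(b+|x|)d/(b+d)\le|x|$, because $|x|\ge d$. This is therefore an equilibrium, and its joint profit is $K+(1-\varepsilon)\Gamma(d)$.

These bounds give the first claim of item 2 and the characterization in item 3. In item 3, $A$ earns $\mathbb E[x^+]\ge\pi_0$. Firm $B$ earns at least $\mathbb E[x^-]+t$, against at most $\mathbb E[x^-]+p^*$ under $E_0$. So IR holds with $r=0$. Finally,
$$d\ln\Big(1+\frac{w(x)}d\Big)-d\ln\frac vt=d\ln\frac td+d\ln\frac{d+w(x)}{v}.$$
The first term on the right lies in $[0,t/e]$, and $(d+w(x))/v\in[1/2,3/2]$. The right side thus lies in $[-t,t]$, and integrating gives the estimate for $\Gamma^*$. ∎

**Example 3.** With uniform consumers, $d\cdot G(-d)=d(t-d)/(2t)$ is maximized at $d=t/2$. For fixed $\varepsilon\in(0,1)$ and $v\to\infty$, the optimal set of shared locations therefore converges to $\theta\in[0,3/4]$, compared with $[0,1/2]$ at $\varepsilon=0$. Maximal joint profit is $(1-\varepsilon)\frac t8\ln(v/t)+O(t)$, compared with $v/2+t/8$ in [10].

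**Remark.** As in [10], the optimum relies on $A$'s indifference among prices that make no sales. Whenever $\pi=0$, the uniform price $0$ is also an equilibrium. So no mechanism yields joint profit $K+t$ or more in all of its equilibria.

## 6 Consumer Opt-In and the Timing of the Sale

### 6.1 Opt-In

Under opt-in regulation, consumers first determine a set $C$ of records that may be sold. The firms then choose a mechanism that is *feasible*, meaning $M\subseteq C$. Proposition 3 covers every mechanism, so no choice of $C$ makes the outcome Pareto-improving.

One might hope that opt-in at least prevents harm by leaving the firms nothing worth trading. It does not, provided that the consumers who gain from a sale of their own record consent. These form the set $C_0=\{x:x^+<P_0(x)\}$.

**Proposition 6.** *Fix $\varepsilon\in(0,1]$ and suppose $C_0\subseteq C\subseteq[-t,p^*]$. Relative to $E_0$, some feasible mechanism of positive mass strictly benefits both firms and every shared consumer, in every equilibrium. Every feasible mechanism of positive mass strictly harms every consumer who did not opt in, in every equilibrium.*

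**Proof.** The second claim follows from Lemma 2. For the first, let $\hat x=\inf\{x\ge0:P_0(x)\le x\}$. Since $P_0$ is nondecreasing with values in $[\ell_0,e_0]$, we have $0<\hat x<p^*$, and $x<P_0(x)\le\hat x$ for $0\le x<\hat x$. Let $\hat h=h_0(\hat x)>0$, and take
$$M=\big(\hat x/(1+\hat h),\ \hat x\big)\subseteq C_0.$$

Under $E_0$, firm $B$ sells to each $x\in M$ with probability at least $h_0(x)\ge\hat h$. Joint profit from $x$ equals $P_0(x)$ minus $x$ times this probability, so it is at most $\hat x-x\hat h<x$. Hence $B$'s total profit $L$ from $M$ under $E_0$ is less than $\int_Mx\,dG$.

By Lemma 2, sharing $M$ raises $A$'s profit by $\int_Mx\,dG$ and lowers $B$'s by at most $L$. Any $r$ strictly between these amounts benefits both firms. Each shared consumer pays $x<P_0(x)$. ∎

### 6.2 Selling After the Price Is Seen

A mechanism removes consumers from the reach of the uniform price whatever that price turns out to be, and this is what weakens $A$'s incentive to cut it. The firms can avoid the effect by going outside the class of mechanisms. In a *real-time sale*, they agree in advance on the following rule. Whenever $B$ has seen the price $p$ and the arriving consumer satisfies $p/2\le x<p$, firm $B$ delivers her record and $A$ pays $x$ for it. No other record is delivered.

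**Proposition 7.** *Fix $\varepsilon\in(0,1)$. The uniform price and blind offers of $E_0$ remain an equilibrium under the real-time sale, and the outcome is Pareto-improving relative to $E_0$.*

**Proof.** Firm $A$ earns $x$ from a delivered record and pays $x$ for it. Without the record it would have lost that consumer. Its payoff from every uniform price is thus unchanged. The payoffs of a blind $B$ are also unchanged, so the strategies remain an equilibrium.

For each delivered record, the consumer's effective price falls from $p$ to $x$, and $B$ receives $x$ instead of $p-x\le x$. Nothing else changes. Since $\varepsilon<1$ and $p\in[\ell_0,p^*]$, both gains are strictly positive in aggregate. ∎

A small lump-sum rebate from $B$ makes $A$'s gain strict as well. At $\varepsilon=0$ the real-time sale delivers the same records as the Pareto-improving mechanism of [10], up to an endpoint. The two contracts differ only when the price may go unseen.

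## 7 Conclusion

In the Hotelling model, a Pareto-improving advance sale of records requires the data-holder to see its rival's uniform price with certainty. Under any positive chance of missing it, and relative to the benchmark $E_0$, a sale of positive mass that spares the consumers it covers raises the expected effective price of all the others. Consent cannot address this, because the harm falls on consumers whose data is not sold. When the price is seen with positive probability, delaying the sale until then can. We determined the firm-optimal mechanisms for $\varepsilon<1$ and large $v$. For other parameters we determined the optimal joint profit only to within $t$, and the exact optimum remains open.
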